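# The Condition Number of the Confusion Matrix Decides Efficient Multiclass Learning under Monotonic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiclass linear classifiers whose labels pass through an unknown monotonic noise, which fades away from the class boundaries, and then through a known confusion matrix $C$. We determine which matrices allow efficient learning. If $C$ has condition number $\kappa$, an ultraconservative algorithm learns $Q$ classes with margin $\theta$ to risk $\varepsilon$, in polynomial time, from $\tilde O(Q\kappa^2/(\theta\varepsilon)^2)$ examples. Conversely, for *every* $C$ and every positive level of monotonic noise, statistical query algorithms need either tolerance below $1/\kappa$ or superpolynomial resources. For every singular $C$, a polynomial-time learner of any kind would learn sparse parities with noise. For fixed $Q$, the same dichotomy holds without a margin.

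## 1 Introduction

**Context.** Louche and Ralaivola [1] make ultraconservative multiclass algorithms [2] tolerant to label noise by inverting its confusion matrix $C$. They expect invertibility to be sufficient but not necessary, and they ask for the right condition, possibly one based on the condition number. They also ask which *intrinsic* noise processes can be combined with confusion noise. A natural candidate, which they invoke to motivate their model, is monotonic noise: mistakes that become rarer away from the class boundaries. We treat the two questions together.

*Example 1.* Four classes are arranged in a cycle, like the seasons. A labeller reports the class it perceives with probability $1/2$, and each neighbouring class with probability $1/4$. Near a boundary, it also occasionally perceives the wrong class. The true class is the most likely label, and no column of $C$ is a mixture of the others. However, $C(1,-1,1,-1)^\top=0$. We show that this alone makes learning intractable, however rare the errors of perception are.

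**Contributions.** Let $\kappa$ be the condition number of $C$, and fix any bound $\eta\in(0,1/2)$ on the monotonic noise rate.

1. A linear classifier can be learned in polynomial time from $\tilde O(Q\kappa^2/(\theta\varepsilon)^2)$ examples. The monotonic noise may be unknown and discontinuous. The factor $Q$ disappears if this noise treats all classes alike (Theorem 1).
2. No structure in $C$ compensates for poor conditioning (Theorem 2). A family of matrices admits a polynomial statistical query learner if and only if its condition numbers are polynomial in $Q$ (Corollary 1). If sparse noisy parities are hard, a fixed $C$ admits a polynomial-time learner if and only if it is invertible.
3. For fixed $Q$, the margin can be dropped (Theorem 3).

The lower bounds use $\eta>0$ and a target risk below $\eta$. The classification of singular matrices at exactly $\eta=0$ remains open; see Section 6.

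**Related Work.** For two classes, tolerance to classification noise and to monotonic noise goes back to [3, 4]. Unknown monotone links are treated in [5, 6, 7], and semi-random variants in [8, 9]. The rate $\tilde O((\theta\varepsilon)^{-2})$ for binary classification noise is in [10], with evidence that efficient algorithms need $\varepsilon^{-2}$. Theorem 1 keeps this rate with many classes and an unknown link.

Correcting labels by $C^{-1}$ is standard [1, 11]. Our algorithms borrow the idea that a calibrated forecast whose residuals are uncorrelated with the input can compete with an unknown link [12, 13, 14]. The general multiclass bounds of this kind are exponential in $Q$ [15]. Our links are separable, as in the perturbed utility models of [16], so classes can be calibrated one at a time.

The closest lower bounds are those of Diakonikolas, Ma, Ren and Tzamos [17]. They need no intrinsic noise, but they concern matrices in which one column is a mixture of the others. A bound $d^{\Omega(Q)}$ for a specially built matrix appears in [18]. Neither covers Example 1. Instance-dependent noise that is not monotonic is hard already for two classes [8]. Our new step is to show that any near-kernel vector of $C$ can disguise such noise as monotonic noise.

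**Organization of the paper.** Section 2 gives the model, Section 3 the algorithm and Section 4 the lower bounds. Section 5 removes the margin.

## 2 Setting and Problem

### 2.1 Two Layers of Noise over a Linear Concept

There are $Q\ge2$ classes. We write $\mathcal P$ for the probability simplex of $\mathbb R^Q$ and $e_1,\dots,e_Q$ for its vertices. The input $X\in\mathbb R^d$ has an arbitrary unknown distribution. An unknown $W^*\in\mathbb R^{d\times Q}$ defines scores, true class and gaps:
$$s(x)=W^{*\top}x,\qquad t(x)=\arg\max_q s_q(x),\qquad \Delta_q(x)=s_{t(x)}(x)-s_q(x).$$
A hidden label $Z$ is drawn from $f(X)=F(s(X))$, where the *link* $F:\mathbb R^Q\to\mathcal P$ is unknown. The observed label $Y$ is then drawn from column $Z$ of a known column-stochastic matrix $C\in\mathbb R^{Q\times Q}$.

**Definition 1 (Monotonic link).** $F$ is *monotonic* if there is a level $L(s)\in[\min_q s_q,\max_q s_q]$ such that, with $r_q(s)=s_q-L(s)$,
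$$r_q(s)<r_q(s')\ \Longrightarrow\ F_q(s)\le F_q(s')\qquad\text{for all }q,s,s'. \tag{1}$$
It is *symmetric* if, moreover, $r_q(s)<r_{q'}(s')$ implies $F_q(s)\le F_{q'}(s')$ for all $q,q'$.

The main example is *profile noise*. Take nonincreasing functions $\varphi_q\ge0$ with $\sum_{q\ne p}\varphi_q(0)\le\eta<1/2$ for every $p$. Each wrong label $q$ has probability $\varphi_q(\Delta_q)$, and the true class receives the rest, with ties broken by index. Then (1) holds with $L=\max$, and a common profile gives a symmetric link. For $Q=2$ this is the usual monotonic noise, and $\varphi_q\equiv0$ gives the setting of [1].

The logistic link $F_q\propto e^{as_q}$, with unknown $a>0$, is also monotonic and symmetric: take $L=a^{-1}\ln(Q^{-1}\sum_qe^{as_q})$.

**Assumption 1 (Margin $\theta$, noise rate $\eta$).** We have $\|W^*\|_F\le1$. Almost surely, $\|X\|\le1$ and $\Delta_q(X)\ge\theta$ for $q\ne t(X)$. The link is monotonic, and $F_q(s)\ge1-\eta$ whenever $s_q$ exceeds every other score by at least $\theta/2$.

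Profile noise always meets the last condition. We put $\sigma=1-2\eta>0$.

### 2.2 Problem: Which Matrices Allow Efficient Learning?

Given $C$ and independent copies of $(X,Y)$, a learner must output, with probability at least $2/3$, a classifier $h$ of risk $\mathbb P(h(X)\ne t(X))\le\varepsilon$. Running time counts arithmetic operations. Since $C$ has $\ell_1$ operator norm one, its condition number is
$$\kappa=\|C^{-1}\|_{1\to1}\ge1,\qquad\text{with }\kappa=\infty\text{ if }C\text{ is singular}.$$
A *statistical query* (SQ) learner [19] sees no examples. It submits functions $\psi(x,y)\in[-1,1]$ and receives $\mathbb E\psi(X,Y)$ up to an error $\tau>0$, the *tolerance*. A tolerance $\tau$ corresponds to about $\tau^{-2}$ examples.

*Remark 1 (Statistically, $\kappa$ is irrelevant).* Suppose the columns of $C$ are at pairwise $\ell_1$ distance at least $g>0$, and $\eta\le g/8$. Define
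$$T_{pq}(y)=\big\langle \operatorname{sign}(C(e_p-e_q)),\ e_y-\tfrac12C(e_p+e_q)\big\rangle=-T_{qp}(y).$$
If $t(x)=p\ne q$, then $\mathbb E[T_{pq}(Y)\mid x]\ge g/2-2\eta\ge g/4$. Choose a linear $h$ that minimizes the maximum, over linear $h'$, of the empirical mean of $T_{h'(X)h(X)}(Y)$. If all these means are accurate to within $a$, comparison with $t$ shows that $h$ has risk at most $8a/g$. Linear classifiers label $n$ points in $(nQ)^{O(dQ)}$ ways, so $\tilde O(dQ/(g\varepsilon)^2)$ examples suffice. The obstruction in Section 4 is therefore computational.

## 3 Learning through a Well-Conditioned Matrix

### 3.1 Ultraconservative Steps

An ultraconservative algorithm [2] keeps $V=[v_1\cdots v_Q]$ and predicts $\arg\max_q\langle v_q,x\rangle$. Given a pair $(x,c)$, it forms the error set $E=\{q\ne c:\langle v_q,x\rangle\ge\langle v_c,x\rangle\}$. If $E\neq\emptyset$, it *updates* $v_q\leftarrow v_q+a_qx$ for all $q$. Here $a_c=1$, $a_q\le0$ on $E$, $a_q=0$ elsewhere, and $\sum_qa_q=0$.

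Since $\sum_qa_q\langle v_q,x\rangle\le0$ and $\sum_qa_q^2\le2$, an update increases $\|V\|_F^2$ by at most $2$.

### 3.2 The Algorithm and Its Guarantee

We place a forecaster in front of such an algorithm. It predicts $f(x)$ and passes a label on when one class has forecast above $1/2$. The forecaster learns a weight matrix and, for each class, an *inverse* of the link.

For a horizon $n$, let $N=4Qn$ and $\Lambda=Q\ln(N+2)$. For $j=0,\dots,N+1$, let $R_j$ be the ramp on $[0,1]$ that equals $-2$ for $p\le(j-1)/N$, equals $2$ for $p\ge j/N$, and is linear in between. Convex combinations of these ramps form the set $\mathcal H$ of nondecreasing functions $[0,1]\to[-2,2]$ that are linear between consecutive multiples of $1/N$.

**Algorithm 1.** Start with $W=V=0$ and uniform weights $(\alpha_{qj})_j$ for each $q$. Let $\mu_1=1/(2\kappa\sqrt n)$ and $\mu_2=\mu_1\sqrt\Lambda$. For each of $n$ examples $(x,y)$:

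1. Predict with $V$.
2. With $h_q=\sum_j\alpha_{qj}R_j$, compute a forecast
$$p\in\arg\max_{u\in\mathcal P}\ \langle u,W^\top x\rangle-\sum_q\int_0^{u_q}h_q .$$
3. If some $p_c>1/2$, give $(x,c)$ to the ultraconservative algorithm.
4. Let $z=C^{-1}e_y-p$ and set $W\leftarrow W+\mu_1xz^\top$.
5. Multiply each $\alpha_{qj}$ by $\exp(-\mu_2z_qR_j(p_q))$, and renormalize over $j$.

Step 2 is a separable, concave, piecewise quadratic problem. It is solved in polynomial time by sorting the breakpoints of its Lagrange multiplier.

**Theorem 1.** *Under Assumption 1, the expected number of rounds in which $V$ fails to predict $t(x)$ is at most*
$$\frac2{\theta^2}+\frac{180\,\kappa\sqrt{\Lambda n}}{\sigma\theta}.$$
*Hence, for some $n=\tilde O(Q\kappa^2/(\sigma\theta\varepsilon)^2)$, the linear classifier used in a uniformly random round has risk at most $\varepsilon$ with probability at least $2/3$. For symmetric links, a variant with shared weights achieves the same bound with $\Lambda=\ln(N+2)$.*

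The proof bounds a single quantity from both sides. Monotonicity makes it large whenever the forecast is wrong, and regret bounds keep its sum small.

### 3.3 A Wrong Forecast Has a Positive Cost

Let $\mathcal S$ be the set of score vectors with $\max_q s_q-\min_q s_q\le2$. On $\mathcal S$ we have $|r_q|\le2$. Write $h(p)=(h_q(p_q))_q$.

**Proposition 1.** *There are $h_1^*,\dots,h_Q^*\in\mathcal H$, all equal if $F$ is symmetric, such that for all $s,s'\in\mathcal S$ and $p\in\mathcal P$,*
$$\langle F(s)-p,\ s-h^*(p)\rangle+4Q/N\ \ge\ \langle F(s')-p,\ s-s'\rangle. \tag{2}$$

*Proof.* Fix $q$ and let
$$H(u)=\sup\big(\{-2\}\cup\{r_q(s):s\in\mathcal S,\ F_q(s)<u\}\big).$$
This function is nondecreasing. On $\mathcal S$, $F_q(s)<u$ implies $r_q(s)\le H(u)$, and by (1), $F_q(s)\ge u$ implies $r_q(s)\ge H(u)$. Let $h_q^*$ interpolate $H$ linearly at the multiples of $1/N$.

Let $p_q\in[j/N,(j+1)/N]$ and $h=h^*_q(p_q)$. Then $r_q(s)<h$ implies $F_q(s)<(j+1)/N$, and $r_q(s)>h$ implies $F_q(s)\ge j/N$. So
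$$\tilde p=\sup\big(\{j/N\}\cup\{F_q(s):s\in\mathcal S,\ r_q(s)<h\}\big)$$
is within $1/N$ of $p_q$. Moreover, $F_q\le\tilde p$ where $r_q<h$, and $F_q\ge\tilde p$ where $r_q>h$.

Write $(r,\phi)$ and $(r',\phi')$ for the values of $(r_q,F_q)$ at $s$ and $s'$. We claim that
$$(\phi-\tilde p)(r-h)\ge(\phi'-\tilde p)(r-r').$$
The left side is nonnegative, so suppose the right side is positive. If $\phi'>\tilde p$ and $r>r'$, then $r'\ge h$ and $\phi\ge\phi'$, and the claim follows factor by factor. The case $\phi'<\tilde p$, $r<r'$ is symmetric.

Replacing $\tilde p$ by $p_q$ costs at most $|\tilde p-p_q|\,|r'-h|\le4/N$. Now sum over $q$. The levels $L(s)$ and $L(s')$ cancel, because $F(s)-p$ and $F(s')-p$ have zero sum. For a symmetric link, take both suprema over all classes. ∎

Let $D(x,p)$ be the left side of (2) at $s=s(x)$, which lies in $\mathcal S$.

**Proposition 2.** *Let $t=t(x)$. Then:*

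- *$D(x,p)\ge0$;*
- *if $p_t\le1/2$, then $D(x,p)\ge\sigma\theta/4$;*
- *if $p_c>1/2$ for some $c\ne t$, then $D(x,p)\ge\sigma\Delta_c(x)/4$.*

*Proof.* Apply (2) with, in turn,
$$s'=s,\qquad s'=s-\tfrac\theta2e_t,\qquad s'=s+(\Delta_c-\tfrac\theta2)e_c.$$
In each case $s'\in\mathcal S$ and class $t$ leads by at least $\theta/2$, so $F_t(s')\ge1-\eta$. The right side of (2) is therefore at least $0$, $\frac\theta2(1-\eta-p_t)$ and $(\Delta_c-\frac\theta2)(p_c-\eta)$, respectively. Finally, $\Delta_c\ge\theta$. ∎

### 3.4 Convergence

*Proof of Theorem 1.* Index the rounds by $i$, and let $D_i=D(x_i,p_i)$. We have $\|z_i\|_2\le\|z_i\|_1\le2\kappa$. The regret bound for online gradient ascent [20] gives
$$\sum_i\langle z_i,(W^*-W_i)^\top x_i\rangle\le\frac1{2\mu_1}+\frac{\mu_1}2\sum_i\|z_i\|_2^2\le2\kappa\sqrt n .$$
For class $q$, the losses $z_{iq}R_j(p_{iq})$ lie in an interval of length $4|z_{iq}|$. The regret bound for exponential weights [20], summed over $q$, gives
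$$\sum_i\langle z_i,h_i(p_i)-h^*(p_i)\rangle\le\frac\Lambda{\mu_2}+2\mu_2\sum_i\|z_i\|_2^2\le6\kappa\sqrt{\Lambda n}.$$
For a symmetric link, use one weight vector with losses $\sum_qz_{iq}R_j(p_{iq})$. These lie in an interval of length $8\kappa$, so the same bound holds with $\Lambda=\ln(N+2)$.

Given the past and $x_i$, the mean of $z_i$ is $f(x_i)-p_i$. Optimality in step 2 gives
$$\langle f(x_i)-p_i,\ W_i^\top x_i-h_i(p_i)\rangle\le0.$$
Adding the two regret bounds and taking expectations, we obtain
$$\mathbb E\sum_iD_i\le8\kappa\sqrt{\Lambda n}+4Qn/N\le9\kappa\sqrt{\Lambda n}. \tag{3}$$

Let $U$ be the number of updates of $V$. An update with the correct label increases $\langle V,W^*\rangle$ by at least $\theta$. An update with a wrong label $c$ increases it by at least
$$-\Delta_c\ge\theta-2\Delta_c\ge\theta-8D_i/\sigma.$$
Therefore
$$\theta U-\frac8\sigma\sum_iD_i\le\|V\|_F\le\sqrt{2U}\le\frac{\theta U}2+\frac1\theta,$$
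so $U\le2/\theta^2+16\sum_iD_i/(\sigma\theta)$.

In a round with a mistake, either $V$ is updated or the true class has forecast at most $1/2$. The latter happens at most $4\sum_iD_i/(\sigma\theta)$ times. With (3), this proves the mistake bound. Dividing it by $n$ bounds the expected risk in a random round, and Markov's inequality finishes the proof. ∎

*Remark 2 (SQ version).* In each round, replace the increments of $V$ and $W$, and the losses of step 5, by their expectations. By Jensen's inequality the proof is unchanged, with counts replaced by sums of probabilities. Every entry is the mean of a function bounded by $4\kappa$. Query errors $\tau$ perturb the regret bounds and the bounds on $\|V\|_F^2$ and $\langle V,W^*\rangle$ by at most $\tau\operatorname{poly}(n,d,Q,\kappa)$. So the number of queries and $1/\tau$ can be polynomial in $d,Q,\kappa,1/\sigma,1/\theta,1/\varepsilon$.

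## 4 Every Ill-Conditioned Matrix Is Hard

### 4.1 Statement and High-Level Argument

In the *sparse noisy parity* problem, an unknown set $S\subseteq\{1,\dots,m\}$ of size $k$ must be found. Each example is a uniform $u\in\{0,1\}^m$ with the label $\prod_{i\in S}(2u_i-1)$, flipped with probability $\xi$. For constant $\xi>0$, the known algorithms take time $m^{\Omega(k)}$ when $k=O(\log m)$; see [21]. The hardness assumption we use is that no constant $\xi>0$ admits time $\operatorname{poly}(m,2^k)$.

**Theorem 2.** *Let $C$ be any $Q\times Q$ confusion matrix, $\eta\in(0,1/2)$ and $1\le k\le m$. Put*
$$d=m+1,\qquad\theta=\frac1{8kQ^2\sqrt d},\qquad\varepsilon=\frac{\eta}{480\,Q^3\,3^k}.$$
*Consider a learner, with any hypothesis class, that reaches risk $\varepsilon$ under Assumption 1.*

*(a) If it makes $T$ statistical queries of tolerance $\tau\ge1/\kappa$, then $T/\tau^2\ge\frac13\left(\binom mk-2\right)$.*

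*(b) Fix a singular $C$ and $\eta$. If the learner and its hypothesis run in time $\operatorname{poly}(d,1/\theta,1/\varepsilon)$, then sparse noisy parity with some constant $\xi>0$ is solvable in time $\operatorname{poly}(m,2^k)$.*

*Both statements hold even for profile noise with one common profile, known to the learner.*

For $k=\lceil\ln m\rceil$, both $1/\theta$ and $1/\varepsilon$ are polynomial in $d,Q,1/\eta$, while (a) reads $T/\tau^2\ge d^{\Omega(\log d)}$. The tolerance $1/\kappa$ corresponds to the factor $\kappa^2$ in Theorem 1.

We first build a hard two-class source whose noise rate oscillates with the distance to the boundary. We then add a drift along a near-kernel vector of $C$. The drift dominates the oscillation and makes the noise monotonic, and $C$ erases it.

### 4.2 A Hard Source with Oscillating Noise

Set
$$\delta=\frac{\eta}{4Q^2},\qquad\rho=\frac\delta{12Q},\qquad0\le\xi\le\frac{\delta\rho}4,\qquad A=1-2\xi,$$
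so that $\varepsilon=\rho3^{-k}/10$. Let $P_0$ be the law of $m$ independent Bernoulli$(1/3)$ bits. For $|S|=k$ and $x\in\{0,1\}^m$, let $j=\sum_{i\in S}x_i$ and
$$\chi_S(x)=\prod_{i\in S}\frac{3x_i-1}2=(-1/2)^{k-j}.$$
Under $P_0$, these functions are centred and pairwise orthogonal, with squared norm $2^{-k}$.

Draw $(x,B)$ as follows. With probability $\rho$, set $B=2$ and draw $x\sim P_0$. Otherwise set $B=1$ and draw $x$ with density $1-A\chi_S$ relative to $P_0$. The marginal density of $x$ is then $1-(1-\rho)A\chi_S\ge\rho$, and
$$\beta_j:=\mathbb P(B=2\mid x)=\frac{\rho}{1-(1-\rho)A(-1/2)^{k-j}}.$$
For $j<k$ the denominator is at least $3/4$. Hence
$$\beta_j\le\frac\delta2\ \ (j<k),\qquad1-\beta_k\le\frac{2\xi}\rho\le\frac\delta2,\qquad|\beta_{j+1}-\beta_j|\le6\rho\,2^{j-k}\ \ (j+1<k). \tag{4}$$

### 4.3 A Near-Kernel Vector Makes the Noise Monotonic

Choose $\lambda^0$ with $\|\lambda^0\|_1=1$ and $\|C\lambda^0\|_1=1/\kappa$. After changing its sign and renaming the classes, we may assume $\lambda^0_2\ge1/Q$. Since $C$ preserves coordinate sums, $|\sum_q\lambda_q^0|\le1/\kappa$. Thus $\lambda=\lambda^0-(\sum_q\lambda^0_q)e_1$ satisfies
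$$\sum_q\lambda_q=0,\qquad|\lambda_q|\le1,\qquad\lambda_2\ge1/Q,\qquad\|C\lambda\|_1\le2/\kappa.$$
Let $\nu_q=3\delta(Q+1-q)$ and $\omega=1-\sum_q\nu_q\in(0,1)$. Define
$$\tilde f^j=\nu+\omega\big((1-\beta_j)e_1+\beta_je_2\big),\qquad f^j=\tilde f^j+\tfrac\delta2\,2^{j-k}\lambda.$$
Then
$$\|Cf^j-C\tilde f^j\|_1\le\delta/\kappa. \tag{5}$$

**Proposition 3.** *Let $X=(2x_1-1,\dots,2x_m-1,1)/\sqrt d$. There are a matrix $W^*$ and a common profile $\varphi$ such that Assumption 1 holds, $f(X)=f^j$, and $t(X)$ equals $2$ if $j=k$ and $1$ otherwise. The profile does not depend on $S$.*

*Proof.* With $\operatorname{sgn}0=1$, take the scores $s=\theta\tilde s$, where
$$\tilde s_1=0,\qquad\tilde s_2=3(j-k)+1,\qquad\tilde s_q=2j\operatorname{sgn}\lambda_q-6kq\quad(q\ge3).$$
Each $\tilde s_q$ is a linear form in $X$ of norm at most $8kQ\sqrt d$, so $\|W^*\|_F\le1$. The maximizer is as stated. In units of $\theta$, the gaps of the wrong classes are as follows.

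| Wrong class | Gap | Window |
|---|---|---|
| $1$, when $j=k$ | $1$ | $\{1\}$ |
| $2$, when $j<k$ | $3(k-j)-1$ | $[2,\,3k-1]$ |
| $q\ge3$ | $6kq-2j\operatorname{sgn}\lambda_q+\mathbf 1\{j=k\}$ | $[6kq-2k,\,6kq+2k+1]$ |

The margin is thus at least $\theta$. The windows are disjoint and increase with $q$. Within each window the gap is strictly monotone in $j$, so all these gaps are distinct. We assign the value $f_q^j$ to the gap of class $q$ at level $j$, and check that this assignment is nonincreasing.

*Across windows.* By (4), a wrong class $q$ has $f_q^j\in[\nu_q-\delta,\nu_q+\delta]$. These intervals are disjoint, decrease with $q$, and lie in $[0,\eta/Q]$.

*Within a window $q\ge3$.* Here $f_q^j$ moves with $j$ in the direction of $\lambda_q$, and the gap moves in the opposite direction.

*Within window $2$.* The gap decreases with $j$, and (4) gives
$$f_2^{j+1}-f_2^j\ge\Big(\frac{\delta}{2Q}-6\rho\Big)2^{j-k}=0.$$

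Linear interpolation, extended by constants, now gives a nonincreasing profile $\varphi$ with $\varphi(0)\le\eta/Q$. Since $f^j$ sums to one, the probability of the true class also agrees with $f^j$. ∎

### 4.4 Proof of the Lower Bounds

*Proof of Theorem 2.* We use the instances of Proposition 3.

*A good hypothesis reveals $S$.* Suppose $h$ has risk at most $\varepsilon$. The marginal density is at least $\rho$, so the events $\{h=2\}$ and $\{j=k\}$ differ on a set of $P_0$-measure at most $3^{-k}/10$. Since $P_0(j=k)=3^{-k}$,
$$P_0(x_i=1\mid h=2)\ge\tfrac89\ \ (i\in S),\qquad P_0(x_i=1\mid h=2)\le\tfrac{13}{27}\ \ (i\notin S).$$
So $h$ determines $S$. Rejection sampling finds $S$, with high probability, from $\operatorname{poly}(m,3^k)$ evaluations of $h$.

*A simulated label.* Given $(x,B)$, draw $\tilde Y$ from $C(\nu+\omega e_B)$. This needs no knowledge of $S$. Given $x$, the law of $\tilde Y$ is $C\tilde f^j$.

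*(a)* We use the orthogonality argument of [22], with $\xi=0$. Define a reference law by drawing $x\sim P_0$ independently of $(B,\tilde Y)$. For a query $\psi$, let $\bar\psi(x)\in[-1,1]$ be its average over $\tilde Y$ given $B=1$. By (5), the true and reference means of $\psi$ differ by at most
$$|\mathbb E_{P_0}[\chi_S\bar\psi]|+\delta/\kappa\le|\mathbb E_{P_0}[\chi_S\bar\psi]|+\tau/2.$$
By Bessel's inequality, the first term exceeds $\tau/2$ for at most $4\cdot2^{-k}/\tau^2\le2/\tau^2$ sets $S$.

Let the oracle return the reference mean whenever that is a valid answer, and fix the learner's coins. For all but $2T/\tau^2$ sets $S$, the learner sees the same answers and outputs the same hypothesis. This hypothesis is good for at most one $S$. Averaging over the coins gives $\frac23\binom mk\le2T/\tau^2+1$, which implies (a).

*(b)* Take $\xi=\delta\rho/4$, a constant. Conditionally on the parity label being $-1$, $u$ has density $1-A\prod_{i\in S}(2u_i-1)$ relative to the uniform law. Obtain $x$ by setting each $u_i$ to zero independently with probability $1/3$.

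For uniform $u$, this operation gives $x\sim P_0$ and $\mathbb E[2u_i-1\mid x_i]=(3x_i-1)/2$. For the conditioned $u$, it therefore gives $x$ with density $1-A\chi_S$. Hence parity examples let us sample $(x,B)$, and then $(X,\tilde Y)$.

As $\kappa=\infty$, (5) shows that $(X,\tilde Y)$ has exactly the law of $(X,Y)$. Run the learner and recover $S$ from its hypothesis. The total time is $\operatorname{poly}(m,2^k)$. ∎

**Corollary 1.** *Fix $\eta\in(0,1/2)$ and any family $\mathcal C$ of confusion matrices, of any sizes. The following are equivalent.*

1. *Under Assumption 1, some SQ learner handles all $C\in\mathcal C$ with $T$ and $1/\tau$ polynomial in $d,Q,1/\theta,1/\varepsilon$.*
2. *$\kappa\le\operatorname{poly}(Q)$ on $\mathcal C$.*

*Proof.* Remark 2 shows that 2 implies 1. Conversely, suppose $T,1/\tau\le(dQ/(\theta\varepsilon))^c$, and fix an integer $k>24c$. Use the parameters of Theorem 2. There is a constant $m_0$ such that, for $m=\max(Q,m_0)$,
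$$dQ/(\theta\varepsilon)\le m^8\qquad\text{and}\qquad\tbinom mk>3m^{24c}+2.$$
Since $T/\tau^2\le m^{24c}$, the conclusion of Theorem 2(a) fails. Hence $\kappa<1/\tau\le m^{8c}$. ∎

## 5 Learning without a Margin

**Theorem 3.** *Let $X$ have $b$-bit integer coordinates and let $F$ be monotonic. Suppose that, almost surely, the top score is unique and $f_{t(X)}(X)\ge1-\eta$. If $C$ is invertible, a linear classifier of risk $\varepsilon$ can be learned in time $\operatorname{poly}(\kappa)\,(dbQ/(\sigma\varepsilon))^{O(Q^2)}$.*

The inputs of Section 4 are rescaled sign vectors, so the lower bounds apply here too. For each fixed $C$, invertibility is again the dividing line.

The key fact is that a set without outliers, on which $f$ is uncorrelated with the input, contains essentially one class. Score differences may have very different scales, so we remove the classes one at a time.

**Proposition 4.** *Let $\mathbb E$ and $\mathbb P$ refer to a distribution supported on finitely many inputs as in Theorem 3, and let maxima be taken over its support. Put $\pi=\mathbb Ef$. Suppose that, for some $K\ge1$, every affine function $g$ and every class $q$ satisfy*
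$$\max g^2\le K\,\mathbb Eg^2,\qquad|\mathbb E[(f_q-\pi_q)g]|\le\zeta\max|g|. \tag{6}$$
*Then some class $c$ has $\mathbb P(t\ne c)\le(43K^2)^Q\,Q\zeta/\sigma$.*

*Proof.* Let $o_q$ be the largest value of $r_q$ among support points with $f_q\le\pi_q$. Define
$$y_q=f_q-\pi_q,\qquad u_q=s_q-o_q,\qquad v_q=u_q-L.$$
The $u_q$ are affine, $\sum_qy_q=0$, and (1) gives $y_qv_q\ge0$.

We maintain a set $I$ of classes, initially all of them, and the quantity
$$\Gamma=Q\zeta+\sum_{q\notin I}\mathbb E|y_q|.$$
Let $R=\max_{p,q\in I}\max|u_p-u_q|$. We claim that if $R>0$, then some $q\in I$ has $\mathbb E|y_q|\le42K^2\Gamma$.

At each point, clip $L$ to $[\min_Iu,\max_Iu]$, call the result $\bar L$, and let $\bar v_q=u_q-\bar L$. For $q\in I$, $\bar v_q$ lies between $0$ and $v_q$, and $|\bar v_q|\le R$. For any fixed $p\in I$,
$$\sum_{q\in I}|y_q\bar v_q|=\sum_{q\in I}y_q\bar v_q=\sum_{q\in I}y_q(u_q-u_p)-\bar v_p\sum_{q\notin I}y_q.$$
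Taking expectations and using (6),
$$\sum_{q\in I}\mathbb E|y_q\bar v_q|\le R\Gamma. \tag{7}$$

Take a pair $p,q$ attaining $R$. By the first condition in (6), $|\bar v_p-\bar v_q|=|u_p-u_q|\ge R/(2K)$ with probability at least $1/(2K)$. So for one of the two classes, say $q$, the event $|\bar v_q|\ge R/(4K)$ has probability at least $1/(4K)$. By (7), this event contains a point $x_0$ with $|y_q(x_0)|\le16K^2\Gamma$.

Suppose $\bar v_q(x_0)>0$. At any point with $y_q>16K^2\Gamma$, (1) gives $v_q\ge v_q(x_0)\ge R/(4K)$. There are two cases at such a point.

- If $L\ge\min_Iu$, then $\bar v_q=v_q$, so $y_q\le(4K/R)|y_q\bar v_q|$.
- If $L<\min_Iu$, then $y_{q'}\ge0$ for all $q'\in I$, so $y_q\le\sum_{q'\notin I}|y_{q'}|$.

Hence $\mathbb E\max(y_q,0)\le(16K^2+4K+1)\Gamma$. As $\mathbb Ey_q=0$, the claim follows. If $\bar v_q(x_0)<0$, the same argument bounds the negative part of $y_q$.

Remove $q$ from $I$, which multiplies $\Gamma$ by at most $43K^2$, and repeat. After at most $Q-1$ removals we have $R=0$ and $\Gamma\le(43K^2)^{Q-1}Q\zeta$. Score differences within $I$ are now constant, so at most one class of $I$ occurs as a true class.

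If some $c\notin I$ has $\pi_c>1/2$, then $|y_c|\ge\sigma/2$ on $\{t\ne c\}$, so $\mathbb P(t\ne c)\le2\Gamma/\sigma$. Otherwise $y_q\ge\sigma/2$ on $\{t=q\}$ for every $q\notin I$, so $\mathbb P(t\notin I)\le2\Gamma/\sigma$. Either way the conclusion holds. ∎

Appendix A derives Theorem 3 by splitting a sample into sets that satisfy (6).

## 6 Conclusion

With any positive amount of monotonic noise, the condition number of $C$ decides whether multiclass linear classifiers can be learned efficiently. In this model, the invertibility assumption of [1] is necessary as well as sufficient.

Two questions remain. The first is whether Theorem 3 can be made polynomial in $Q$. The second is the case $\eta=0$, which meets a known difficulty. In Example 1 with $\eta=0$, the indicators of $Y\in\{1,2\}$ and $Y\in\{2,3\}$ are those of $t\in\{1,2\}$ and $t\in\{2,3\}$, each flipped with probability $1/4$. The latter two determine $t$, and each is a Boolean function of four halfspaces. Extending Theorem 2(a) to $\eta=0$ would thus give a superpolynomial SQ lower bound for noiseless functions of four halfspaces. We know of no such bound; see [23] for recent algorithms.

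## A Proof of Theorem 3

We use two known facts.

- *Outlier removal* [4, 24], applied to the points $(x,1)$. From any multiset of $b$-bit integer points, one can delete at most a fraction $\delta$, in polynomial time, so that the uniform law on the rest satisfies the first condition of (6) with $K=\operatorname{poly}(d,b,1/\delta)$. We call the rest the *core*.
- *Occam's bound.* With $n_0=\tilde O(dQ/\varepsilon)$ correctly labelled examples, every consistent linear classifier has risk at most $\varepsilon$, with probability at least $9/10$. Linear programming finds one.

Let $\delta=\sigma/(30n_0)$. Let $\gamma$ be the largest reciprocal of an integer for which $\zeta=6\gamma\sqrt{K(d+1)}$ satisfies $(43K^2)^QQ\zeta/\sigma\le\delta$. Put $M=(1+1/\gamma)^Q$ and $J=\lceil2M/(\delta\gamma^2)\rceil$.

**Procedure.** We run the multicalibration loop of [12] on $n$ examples. Each example $i$ has a forecast $p^i\in\{0,\gamma,\dots,1\}^Q$, initially zero. A *cell* is the set of examples sharing a forecast $p$. It is *large* if it has at least $\delta n/M$ members.

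For each large cell, compute its core and an orthonormal basis $(g_l)$ of the affine functions on that core, using the inputs only. Its *tests* are the $\pm1$-valued functions $\operatorname{sgn}(g_l-a)$ for $a\in\mathbb R$. There are at most $(d+1)(n+1)$ distinct tests, and they include the constants.

Suppose that, for some large cell, class $q$ and test $\psi$, the average over the core of
$$\big((C^{-1}e_{y_i})_q-p_q\big)\,\psi(x_i)$$
exceeds $2\gamma$ in absolute value. On that core, add $\pm\gamma\psi(x_i)$ to $p^i_q$, using the sign of the average, and clip to $[0,1]$. Repeat, for at most $J$ steps, until no such triple exists. Then label each example by $\arg\max_qp_q^i$.

**Sampling error.** Condition on the inputs. The state is determined by the sequence of chosen cells, classes, tests and signs, with at most $2MQ(d+1)(n+1)$ choices per step. Each core has at least $\delta n/(2M)\ge n/(J\gamma^2)$ members.

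Fix such a sequence, a core, a class and a test. By Hoeffding's inequality, replacing $(C^{-1}e_{y_i})_q$ by its mean $f_q(x_i)$ changes the average by more than $\gamma$ with probability at most $2\exp(-n/(2J\kappa^2))$. Take a union bound over all sequences of length at most $J+1$. For some $n=\tilde O(\kappa^2J^2)$, with probability at least $9/10$ no such change exceeds $\gamma$. Assume this event.

**Termination.** Each step lowers $\sum_i\|f(x_i)-p^i\|_2^2$ by at least $\gamma^2$ times the size of the core, hence by at least $n/J$. This sum starts at no more than $n$. So no violating triple remains after at most $J$ steps.

**Correctness.** On the core of each final large cell, all tests satisfy $|\mathbb E[(f_q-p_q)\psi]|\le3\gamma$. The constant test gives $|\pi_q-p_q|\le3\gamma$, so $|\mathbb E[(f_q-\pi_q)\psi]|\le6\gamma$. Since $|g_l|\le\sqrt K$,
$$g_l=\frac12\int_{-\sqrt K}^{\sqrt K}\operatorname{sgn}(g_l-a)\,da,\qquad\text{so}\qquad|\mathbb E[(f_q-\pi_q)g_l]|\le6\gamma\sqrt K.$$
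The coefficients of an affine $g$ in this basis have $\ell_1$ norm at most $\sqrt{d+1}\max|g|$. Thus (6) holds.

By Proposition 4, one class $c$ covers at least a fraction $1-\delta$ of the core. Then $\pi_c-\pi_q\ge\sigma-2\delta>6\gamma$ for all $q\ne c$, so the cell receives the label $c$. Counting small cells, outliers and errors within cores, at most $3\delta n$ examples are mislabelled.

Finally, choose $n_0$ distinct indices uniformly at random. Their inputs form an independent sample from the input distribution. With probability at least $1-3\delta n_0\ge9/10$, all their assigned labels are correct. Output a linear classifier consistent with them. The total failure probability is at most $3/10$.

Since $1/\gamma=(dbQ/(\sigma\varepsilon))^{O(Q)}$, we have $J=(dbQ/(\sigma\varepsilon))^{O(Q^2)}$, which gives the stated running time. ∎
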